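# A Short Proof of a Corrected Existence and Boundedness Theorem for Second-order Karush-Kuhn-Tucker Multipliers with Variable Ordering Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh and Tung stated that, in set-valued optimization with a variable ordering, second-order qualifications of the Kurcyusz-Robinson-Zowe and Mangasarian-Fromovitz types are equivalent to the existence of a nonempty bounded multiplier set. We show that the statement is false as printed and give a short proof of a corrected version. We keep their convexity and regularity assumptions, together with a proto-differentiability condition used in their argument. The derivatives are evaluated at a common argument, the qualifications are restricted to the common domain of the derivatives, and the multiplier inequality is required to be nonvacuous, with a nonempty second-order adjacent set. The proof uses only the Hahn-Banach theorem. It gives an explicit bound, needs no weak\* sequential compactness, and covers both indices $\gamma\in\{0,1\}$.

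## 1. Introduction

Consider set-valued maps $F,\mathcal C\colon X\rightrightarrows Y$ and $G\colon X\rightrightarrows Z$ between real normed spaces, and the problem

$$\operatorname{Min}_{\mathcal C(x)}F(x)\quad\text{subject to}\quad G(x)\cap(-D)\neq\emptyset. \tag{P}$$

The closed convex cone $\mathcal C(x)$ orders $Y$ at the point $x$, and $D\subseteq Z$ is a closed convex cone with interior points. Variable orderings go back to Yu [12], and first-order conditions for them can be found in [1, 6].

Gauvin [7] proved that the multiplier set of a smooth nonlinear program is nonempty and bounded exactly when the Mangasarian-Fromovitz qualification holds. Durea, Dutta and Tammer [4] studied bounded multiplier sets for vector problems in infinite dimensions. The closest work to ours is that of Khanh and Tung [9]. Their Theorem 4.7 is a second-order Karush-Kuhn-Tucker (KKT) rule for (P). Their main result, Theorem 4.13, states for the index $\gamma=0$ that a nonempty bounded multiplier set exists if and only if a qualification of the Kurcyusz-Robinson-Zowe type [13] holds, and if and only if one of the Mangasarian-Fromovitz type holds. We know of no other proof of these results.

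The printed statements cannot be proved, because they are false. We make four amendments. Section 4 shows that the equivalence fails if any one of them is dropped.

1. The derivatives of $F$, $\mathcal C$ and $G$ are evaluated at the *same* argument. The proofs in [9] do this, but the statements use the product of the three ranges.
2. The qualifications use only arguments at which the derivatives of $F$ and $\mathcal C$ are nonempty. This changes nothing if these derivatives are nonempty wherever that of $G$ is.
3. The second-order adjacent set of $-D$ is nonempty. This is used tacitly in passing from (4.6) to (4.4) in [9].
4. In alternative (ii)(b) of [9, Theorem 4.7], one of $F$, $\mathcal C$ is proto-differentiable. The calculus rule invoked there assumes this.

We also set aside the degenerate case in which there are no derivative values on which to test the multiplier inequality. Theorem 4.2 is the corrected equivalence, and Corollary 4.3 puts it in the form of [9].

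The proof is simpler than that of [9] in three respects. One argument replaces the sum and product rules. One algebraic identity replaces the calculus of second-order tangent sets. One inequality shows both that the objective multiplier is nonzero and that the multiplier set is bounded, so the weak\* limit argument, the dual compactness of $D$ and the compactness assumption on $Z^*$ all disappear. The same proof gives an equivalence for $\gamma=1$, a case left open in [9].

Several ingredients are borrowed. The inequality just mentioned is the classical bound on multipliers by a Slater point; see, e.g., [10]. The identity is an elementary substitute for an inclusion between tangent sets due to Cominetti [3]. The support-function term in second-order conditions goes back to Kawasaki [8], and the use of convex subsets of a second-order tangent set follows [2, Theorem 3.45]. Proposition 3.1 condenses arguments of [9], and subregularity was used in such calculus in [5]. The implications (b) ⇒ (a) and (c) ⇒ (b) of Theorem 4.2 are proved essentially as in [9].

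Section 2 fixes the notation, Section 3 contains the one calculus rule that we need, and Section 4 contains the main results and the counterexamples.

## 2. Preliminaries

For a set $A$, let $A^*$ denote the set of continuous linear functionals that are nonnegative on $A$. We use the Hahn-Banach theorem in the following form.

**(HB)** *Let $O$ be a nonempty open convex set with $\lambda O=O$ for all $\lambda>0$. If a nonempty convex set $A$ is disjoint from $-O$, then some nonzero continuous linear functional is nonnegative on $A\cup\operatorname{cl}O$.*

For $z_0\in-D$ put

$$D(z_0):=D+\mathbb R_+z_0,\qquad L:=\operatorname{int}D(z_0),\qquad N:=D(z_0)^*=\{d^*\in D^*\mid\langle d^*,z_0\rangle=0\}.$$

In the notation of [9], $D(z_0)=\operatorname{cone}(D+z_0)$, $N=N(-D,z_0)$, and $-L$ is the interior tangent cone $IT(-D,z_0)$.

Fix $\gamma\in\{0,1\}$. A *scale* is a sequence of pairs $(t_n,s_n)$ of positive numbers such that

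$$t_n\to0,\qquad s_n/t_n\to0,\qquad t_n^2/(2s_n)\to\gamma .$$

Our $s_n$ is the quantity $\frac12t_nr_n$ of [9]. All assertions about sequences are meant for large $n$.

**Definition 2.1.** Given a set $M$, a point $p$ and a direction $q$, we say that points $p_n\in M$ *attain* $h$ along a scale if

$$p_n=p+t_nq+s_nh+o(s_n).$$

The second-order contingent set $T^2_\gamma(M,p,q)$ consists of the vectors attained along some scale. The second-order adjacent set $T^{\flat2}_\gamma(M,p,q)$ consists of those attained along every scale.

The case $\gamma=0$ is due to Penot [11]. If $M$ is convex, taking convex combinations shows that $T_\gamma^{\flat2}(M,p,q)$ is convex. For $\gamma=0$, replacing $s_n$ by $s_n/\lambda$ shows that both sets are invariant under multiplication by $\lambda>0$.

**Definition 2.2.** Let $\Phi$ be a set-valued map and $p=(a_0,b_0)\in\operatorname{gph}\Phi$.

(i) The derivative $D^2_\gamma\Phi(p,q)$ is the map with graph $T^2_\gamma(\operatorname{gph}\Phi,p,q)$. We call $\Phi$ *proto-differentiable* at $p$ in direction $q$ if this graph equals $T^{\flat2}_\gamma(\operatorname{gph}\Phi,p,q)$.

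(ii) The contingent derivative $D\Phi(p)$ is the map whose graph consists of all $q$ such that $p+t_nq+o(t_n)\in\operatorname{gph}\Phi$ for some $t_n\to0^+$.

(iii) $\Phi$ is *pseudo-Lipschitz* at $p$ if there is $\kappa>0$ such that $\operatorname{dist}(b,\Phi(a'))\le\kappa\|a-a'\|$ for all $(a,b)\in\operatorname{gph}\Phi$ near $p$ and all $a'$ near $a_0$.

## 3. A calculus rule for second-order derivatives

Fix $x_0\in X$, points $y_1\in F(x_0)$, $y_2\in\mathcal C(x_0)$, $z_0\in G(x_0)$, and directions $u\in X$, $v_1,v_2\in Y$, $w\in Z$. Put $y_0=y_1+y_2$, $v=v_1+v_2$, and

$$F'':=D^2_\gamma F(x_0,y_1,u,v_1),\quad \mathcal C'':=D^2_\gamma\mathcal C(x_0,y_2,u,v_2),\quad G'':=D^2_\gamma G(x_0,z_0,u,w).$$

Let $X_0:=\operatorname{dom}F''\cap\operatorname{dom}\mathcal C''$, and define

$$\begin{aligned}
S&:=D^2_\gamma(F+\mathcal C,G)(x_0,(y_0,z_0),u,(v,w))(X),\\
R&:=\bigcup_{x\in X}\bigl(F''(x)+\mathcal C''(x)\bigr)\times G''(x),\\
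B&:=\operatorname{conv}G''(X_0).
\end{aligned}$$

Thus $B$ is the projection of $\operatorname{conv}R$ on $Z$. The following conditions refer to the points and directions just fixed.

**(H1)** $G$ is proto-differentiable and pseudo-Lipschitz.

**(H2)** At least one of $F$, $\mathcal C$ is proto-differentiable. Moreover, whenever $(a_n,b_n)\in\operatorname{gph}F$ and $(a_n',b_n')\in\operatorname{gph}\mathcal C$ attain some vectors along a common scale,

$$\operatorname{dist}\bigl((a_n,b_n,a'_n,b'_n),\Delta\bigr)=O(\|a_n-a_n'\|), \tag{3.1}$$

where $\Delta:=\{(a,b,a',b')\in\operatorname{gph}F\times\operatorname{gph}\mathcal C\mid a=a'\}$.

Condition (H1) is assumption (i) of [9, Theorem 4.7]. Estimate (3.1) follows at once from the directional subregularity in assumption (ii)(b) there. It also holds if either $F$ or $\mathcal C$ is pseudo-Lipschitz, since the point on the graph of that map can be moved to the argument of the other. So (H2) covers both (ii)(a) and the amended (ii)(b).

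**Proposition 3.1.** *Under* (H1) *and* (H2), *$R\subseteq S$. If in addition $S$ is convex, then $B\subseteq G''(X)$, with equality when $\operatorname{dom}G''\subseteq X_0$.*

*Proof.* Let $y\in F''(x)$, $\bar y\in\mathcal C''(x)$ and $z\in G''(x)$. At most one of the three maps is not proto-differentiable, so one scale serves for all three. Along it, choose

$$(a_n,b_n)\in\operatorname{gph}F,\qquad(a_n',b_n')\in\operatorname{gph}\mathcal C,\qquad(\xi_n,\zeta_n)\in\operatorname{gph}G$$

attaining $(x,y)$, $(x,\bar y)$ and $(x,z)$. The arguments $a_n,a_n',\xi_n$ differ by $o(s_n)$, and changes of size $o(s_n)$ do not affect what is attained. By (3.1) we may therefore arrange that $a_n=a_n'$. Since $G$ is pseudo-Lipschitz, we may then arrange that $\xi_n=a_n$. Now $(a_n,b_n+b_n',\zeta_n)$ lies in the graph of $(F+\mathcal C,G)$ and attains $(x,y+\bar y,z)$. Hence $R\subseteq S$.

If $S$ is convex, it contains $\operatorname{conv}R$, and its projection on $Z$ lies in $G''(X)$. Thus $G''(X_0)\subseteq B\subseteq G''(X)$, which gives the remaining claims. □

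## 4. Second-order KKT multipliers

Let $x_0$ be feasible for (P) and $y_0\in F(x_0)$. The pair $(x_0,y_0)$ is a *local weak nondominated point* if $(F(x)-y_0)\cap(-\operatorname{int}\mathcal C(x))=\emptyset$ for all feasible $x$ near $x_0$. We keep the notation of Section 3 and put

$$T:=T^{\flat2}_\gamma(-D,z_0,w).$$

The following assumptions are all made in [9].

**(H0)** The pair $(x_0,y_0)$ is a local weak nondominated point and $z_0\in G(x_0)\cap(-D)$. For some neighborhood $V$ of $x_0$, the set $K:=\operatorname{int}\bigcap_{x\in V}\mathcal C(x)$ is nonempty. Moreover, $v\in-\operatorname{cl}K$, $w\in-\operatorname{cl}D(z_0)$, and $S$ is convex.

If $w\in-D(z_0)$, then $z_0+tw\in-D$ for small $t>0$, so $0\in T$. In particular, $T\ne\emptyset$ whenever $D(z_0)$ is closed, as it is for polyhedral $D$.

**Theorem 4.1.** *Assume* (H0) *and $S\neq\emptyset$. Then there is a nonzero pair $(c^*,d^*)\in K^*\times N$ such that $\langle c^*,v\rangle=\langle d^*,w\rangle=0$ and*

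$$\langle c^*,y\rangle+\langle d^*,z\rangle\ge\langle d^*,d\rangle\qquad\text{for all }(y,z)\in S,\ d\in T. \tag{4.1}$$

*Proof.* If $T=\emptyset$, then $w\notin-L$. Applying (HB) to $\{w\}$ and $L$ gives $d^*\in N\setminus\{0\}$ with $\langle d^*,w\rangle\ge0$. Equality holds because $w\in-\operatorname{cl}D(z_0)$, and we take $c^*=0$.

Let $T\ne\emptyset$. We claim that the convex set $S-(\{0\}\times T)$ is disjoint from $-O$, where

$$O:=(K+\mathbb R_+v)\times(\operatorname{int}D+\mathbb R_+z_0+\mathbb R_+w).$$

Otherwise there are $(y,z)\in S$ and $d\in T$ with

$$y=-k-\lambda v,\qquad z=d-e-\alpha z_0-\beta w,$$

where $k\in K$, $e\in\operatorname{int}D$ and $\lambda,\alpha,\beta\ge0$. Choose a scale and points $\xi_n\to x_0$, $\eta_n\in F(\xi_n)+\mathcal C(\xi_n)$, $\zeta_n\in G(\xi_n)$ such that $(\eta_n,\zeta_n)$ attains $(y,z)$. Along the same scale choose $p_n\in-D$ with $p_n=z_0+t_nw+s_nd+o(s_n)$. Put $\theta_n:=\beta s_n/t_n$, which tends to $0$. Expanding both sides verifies that

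$$\begin{aligned}
\eta_n-y_0&=(t_n-\lambda s_n)v-s_n(k+o(1)),\\
\zeta_n&=(1-\alpha s_n-\theta_n)p_n+\theta_nz_0-s_n(e+o(1)).
\end{aligned}$$

For large $n$, all three terms in the second line lie in $-D$, so $\xi_n$ is feasible. The first line lies in $-\operatorname{cl}K-K\subseteq-K\subseteq-\operatorname{int}\mathcal C(\xi_n)$. Subtracting the $\mathcal C(\xi_n)$-summand of $\eta_n$ leaves a point of $F(\xi_n)-y_0$ in $-\operatorname{int}\mathcal C(\xi_n)$. This contradicts (H0) and proves the claim.

Now (HB) gives a nonzero pair $(c^*,d^*)$ that satisfies (4.1) and is nonnegative on $\operatorname{cl}O$. Hence $c^*\in K^*$, $d^*\in D(z_0)^*=N$, $\langle c^*,v\rangle\ge0$ and $\langle d^*,w\rangle\ge0$. The last two inequalities are equalities, since $v\in-\operatorname{cl}K$ and $w\in-\operatorname{cl}D(z_0)$. □

Under (H1) and (H2), inequality (4.1) holds on $R$ by Proposition 3.1. This is the Fritz John rule of [9, Theorem 4.7], with the three derivatives appearing separately.

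For $W\subseteq Z$ and $c^*\in Y^*$, define the multiplier set

$$\Lambda_W(c^*):=\{d^*\in N\mid\langle c^*,y\rangle+\langle d^*,z\rangle\ge\langle d^*,d\rangle\ \text{ for all }(y,z)\in R,\ d\in W\}.$$

The choice $W=\{0\}$ gives the set of [9, Theorem 4.13], read with a common argument. The choice $W=T$ gives the inequality with the support function of $T$ on the right.

**Theorem 4.2.** *Assume* (H0)–(H2) *and $R\ne\emptyset$. Let $W$ be a nonempty convex subset of $T$. The following are equivalent:*

(a) $\bigcup_{\lambda>0}\lambda(B-W)+D(z_0)=Z$;

(b) $(B-W)\cap(-L)\neq\emptyset$;

(c) *$\Lambda_W(c^*)$ is nonempty and bounded for some $c^*\in K^*\setminus\{0\}$.*

*When they hold, every pair given by Theorem 4.1 has $c^*\ne0$, and there are $\hat y\in Y$ and $\rho>0$ such that*

$$\rho\|d^*\|\le\langle c^*,\hat y\rangle\qquad\text{for all }c^*\in Y^*,\ d^*\in\Lambda_W(c^*). \tag{4.2}$$

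*Proof.* (a) ⇒ (b). Take $e\in L$ and write $-e=\lambda q+k$ with $\lambda>0$, $q\in B-W$ and $k\in D(z_0)$. Then $-q=(e+k)/\lambda\in L$.

(b) ⇒ (a). Take $q\in(B-W)\cap(-L)$. For any $z\in Z$ and large $n$, we have $z-nq=n(z/n-q)\in L\subseteq D(z_0)$.

(b) ⇒ (c). Choose $(\hat y,\hat z)\in\operatorname{conv}R$, $\hat d\in W$ and $\rho>0$ such that $D(z_0)$ contains the ball of radius $\rho$ about $\hat d-\hat z$. Any $d^*\in\Lambda_W(c^*)$ is nonnegative on this ball, and its defining inequality extends to $\operatorname{conv}R$. Therefore

$$\rho\|d^*\|\le\langle d^*,\hat d-\hat z\rangle\le\langle c^*,\hat y\rangle,$$

which is (4.2). Since $R\subseteq S$ and $W\subseteq T$, the nonzero pair of Theorem 4.1 satisfies $d^*\in\Lambda_W(c^*)$. By (4.2), $c^*\ne0$ and $\Lambda_W(c^*)$ is bounded.

(c) ⇒ (b). If (b) fails, (HB) gives $e^*\in N\setminus\{0\}$ that is nonnegative on $B-W$. Then $\Lambda_W(c^*)+\mathbb R_+e^*\subseteq\Lambda_W(c^*)$ for every $c^*$. So each of these sets is empty or unbounded. □

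We now recover the qualifications exactly as they are written in [9].

**Corollary 4.3.** *Assume* (H0)–(H2), *$w\in DG(x_0,z_0)(u)$ and $\operatorname{dom}G''\subseteq X_0$.*

(i) *If $G''(X)-T+D(z_0)=Z$, then the pair of Theorem 4.1 exists, $c^*\ne0$, and $\Lambda_T(c^*)$ is nonempty and bounded.*

(ii) *If $\gamma=0$ and $T\neq\emptyset$, then the following are equivalent:*

- (a) $G''(X)+D(z_0)=Z$;
- (b) *$G''(\bar x)\cap IT(-D,z_0)\ne\emptyset$ for some $\bar x\in X$;*
- (c) *$\Lambda_{\{0\}}(c^*)$ is nonempty and bounded for some $c^*\in K^*\setminus\{0\}$.*

*Proof.* By Proposition 3.1, $B=G''(X)$. Also, $R\neq\emptyset$ whenever $G''(X)\ne\emptyset$. In (i), the qualification forces $G''(X)$ and $T$ to be nonempty, so Theorem 4.2 applies with $W=T$.

In (ii), $\lambda B=B$ for all $\lambda>0$. To apply Theorem 4.2 with $W=\{0\}$, it remains to check that $0\in T$ and $G''(X)\neq\emptyset$.

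For any scale $(t_n,s_n)$, the sequence $(t_n,t_n\sqrt{s_n})$ is also a scale, and $t_n\sqrt{s_n}=o(s_n)$. Points attaining an element of $T$ along the second scale thus attain $0$ along the first. Hence $0\in T$.

Finally, $(x_0,z_0)+t_n((u,w)+\varepsilon_n)\in\operatorname{gph}G$ for some $t_n\to0^+$ and $\varepsilon_n\to0$. Taking $s_n=t_n\sqrt{t_n+\|\varepsilon_n\|}$ shows that $0\in G''(0)$. □

**Remark 4.4.** (i) In Corollary 4.3(ii), provided $R\neq\emptyset$, the conditions $T\ne\emptyset$ and $\operatorname{dom}G''\subseteq X_0$ are needed only to deduce (c). Indeed, the proof of (a) ⇔ (b) applies directly to $G''(X)$. The proof of (c) ⇒ (b) does not use $W\subseteq T$, and $B\subseteq G''(X)$.

(ii) A local weak minimal point in the sense of [9] is a local weak nondominated point for the constant ordering map $x\mapsto\mathcal C(x_0)$. The results above apply to it with that map in place of $\mathcal C$.

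The next four examples justify the four amendments, in order. In each of them $\gamma=0$, $x_0=0$, $y_0=y_1=y_2=0$ and $v=v_1=v_2=0$. Each satisfies the printed assumptions of [9, Theorem 4.13] in the indicated direction, including $v\in D(F+\mathcal C)(x_0,y_0)(u)$ and $w\in DG(x_0,z_0)(u)$. Each also satisfies (a) and (b) of Corollary 4.3(ii), yet has no multiplier with $c^*\neq0$.

**Example 4.5** (common argument). Let $X=Y=Z=\mathbb R$, $\mathcal C\equiv D=\mathbb R_+$, $F(x)=\{x\}$, $G(x)=\{-x\}$ and $z_0=u=w=0$. All assumptions of Corollary 4.3 hold. The printed inequality in [9] is required on $F''(X)\times\mathcal C''(X)\times G''(X)=\mathbb R\times\mathbb R_+\times\mathbb R$, which forces $c^*=d^*=0$. With a common argument one obtains the usual multiplier $d^*=c^*$.

**Example 4.6** (domains). Keep the spaces, cones and directions of Example 4.5, but let $F(x)=\{-x^{1/3}\}$ and $G(x)=\{x\}$. Then $F\geq0$ on the feasible set $\{x\le0\}$. The maps $\mathcal C$ and $G$ are pseudo-Lipschitz and proto-differentiable. The graphs of $F$ and $F+\mathcal C$ are $\{x=-y^3\}$ and $\{x\ge-y^3\}$, so

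$$\operatorname{gph}F''=\{0\}\times\mathbb R,\qquad G''(x)=\{x\},\qquad S=\mathbb R\times\mathbb R_+,\qquad T=-\mathbb R_+ .$$

Thus $S$ is convex and $G''(X)=Z$. But $R=\mathbb R\times\{0\}$, which forces $c^*=0$. Here $X_0=\{0\}$ does not contain $\operatorname{dom}G''$.

The same sets arise for $\gamma=1$, and for every critical triple $(u,v,w)=(0,v,0)$ with $v=v_1\le0$, because $t_n^3=o(s_n)$. This example refutes Theorems 4.7 and 4.13 of [9] whether or not a common argument is used.

**Example 4.7** (the adjacent set). Let $X=\mathbb R^2$, $Y=\mathbb R$, $Z=\mathbb R^3$, $\mathcal C\equiv\mathbb R_+$, and

$$-D=\{(a,b,c)\mid b,c\ge0,\ |a|\le b^{2/3}c^{1/3}\},$$

$$F(a,b)=\{b-|a|^{3/2}\},\qquad G(a,b)=\{(a,b,1)\}.$$

Take $z_0=(0,0,1)$, $u=(1,0)$ and $w=(1,0,0)$. The feasible set is $\{b\ge|a|^{3/2}\}$, on which $F\ge0$. We have $w\in-\operatorname{cl}D(z_0)$, since $z_0+t(1,\sqrt t,0)\in-D$ for $t>0$.

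The scales $s_n=t_n^{3/2}/\mu$ with $\mu>0$, together with $s_n=t_n^{5/4}$, show that $F''(a,b)=(-\infty,b]$. Also $\mathcal C''\equiv\mathbb R_+$ and $G''(a,b)=\{(a,b,0)\}$. Hence (H0)–(H2) hold, $X_0=X$, and $R=S=\mathbb R\times(\mathbb R^2\times\{0\})$.

Condition (b) holds with $\bar x=(0,1)$, because $(0,1,1)\in-\operatorname{int}D$. Yet $(-1,0)\in R$, so $\Lambda_{\{0\}}(c^*)=\emptyset$ for every $c^*>0$. Here $T=\emptyset$, as the scale $s_n=t_n^{7/4}$ shows.

**Example 4.8** (proto-differentiability). Let $X=Z=\mathbb R$, $Y=\mathbb R^2$, $D=\mathbb R_+$, $G\equiv\{-1\}$, $z_0=-1$, $u=1$ and $w=0$. Then $D(z_0)=T=\mathbb R$ and $N=\{0\}$. With $\Gamma=\{2^k\mid k\in\mathbb Z\}$, put $F(x)=\{\operatorname{dist}(x,\Gamma)\,(1,1)\}$ and

$$\mathcal C(x)=\begin{cases}\mathbb R_+\times\mathbb R&\text{if }x=3\cdot2^k,\ k\text{ even},\\ \mathbb R\times\mathbb R_+&\text{if }x=3\cdot2^k,\ k\text{ odd},\\ \mathbb R^2_+&\text{otherwise}.\end{cases}$$

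Since $F(x)\subseteq\mathcal C(x)\ne Y$, the origin is a local weak nondominated point. Since $F$ is Lipschitz, the printed assumption (ii)(b) of [9, Theorem 4.7] holds.

At $x=3\cdot2^k$, every element of $(F+\mathcal C)(x)$ has a coordinate at least $x/3$. As $s_n=o(t_n)$, these points contribute nothing to $S$. So $S=\mathbb R^2_+\times\{0\}$, which is convex.

The scale $s_n=2^{-3n/2}$, $t_n=2^{-n}-s_nx$ shows that $0\in F''(x)$ for every $x$. Also $0\in\mathcal C''(x)$, so $X_0=X$. Scales with $t_n=3\cdot2^{-k_n}$, the $k_n$ all of one parity, show that $(0,-1)$ and $(-1,0)$ belong to $\mathcal C''(0)$. Therefore no nonzero pair in $K^*\times N=\mathbb R^2_+\times\{0\}$ is nonnegative on $R$. Even the Fritz John rule fails, and the only missing hypothesis is the proto-differentiability in (H2).
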